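# VECTOR MAXIMUM PROBLEMS AND A SUM OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the simultaneous maximization of finitely many differentiable functions on $R^n$ under finitely many differentiable inequality constraints. Following KUHN and TUCKER (1951), KOJIMA (1971) showed that, under any one of three constraint qualifications, a weak Pareto maximum has Lagrange multipliers whose objective part is not zero. We give a short self-contained proof. The multipliers are the limits of the terms of a sum of exponentials along a minimizing sequence. No separation theorem, Farkas lemma or induction is used. The same device gives Kojima's saddle-point and duality theorems for concave problems under Slater conditions.

## 1. A Vector Maximum Problem with Inequality Constraints

For vectors $y$ and $z$, the relations $y\geqq z$ and $y>z$ are meant in every component. We call $y$ semipositive if $y\geqq0$ and $y\ne0$. Results of KOJIMA (1971) are quoted with the mark [K].

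**Problem 1-1:** Let $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_q)$ have real components defined on $R^n$. Maximize $f(x)$ on $X=\{x\in R^n;\ g(x)\leqq0\}$.

A point $\hat x\in X$ is a *w*-solution if no $x\in X$ has $f(x)>f(\hat x)$. It is a *P*-solution if no $x\in X$ makes $f(x)-f(\hat x)$ semipositive.

In Sections 1 and 3 we fix $\hat x\in X$ and assume that $f$ and $g$ are differentiable at $\hat x$. All gradients there are taken at $\hat x$. Put
$$I=\{j;\ g_j(\hat x)=0\},\qquad K=\{t\in R^n;\ \langle\nabla g_j,t\rangle\leqq0\ \ (j\in I)\}.$$
The sequential tangent cone $STC$ consists of the limits of sequences $\lambda^\nu(x^\nu-\hat x)$ with $\lambda^\nu>0$, $x^\nu\in X$ and $x^\nu\to\hat x$.

The function $g_j$ is concave at $\hat x$ if
$$\theta\,(g_j(\hat x+t)-g_j(\hat x))\leqq g_j(\hat x+\theta t)-g_j(\hat x)\qquad(t\in R^n,\ 0\leqq\theta\leqq1).$$
Dividing by $\theta$ and letting $\theta\to0+$, we see that such a function satisfies
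$$g_j(\hat x+t)-g_j(\hat x)\leqq\langle\nabla g_j,t\rangle.\tag{1}$$
Let $\tilde I$ be the set of $j\in I$ for which $g_j$ is not concave at $\hat x$. The three constraint qualifications are as follows.

**Assumption 1-1** (Kuhn-Tucker): For each $t\in K$ there are $\lambda>0$ and a map $e:[0,1]\to X$ with $e(0)=\hat x$ and right derivative $e'(0)=\lambda t$.

**Assumption 1-2** (Arrow-Hurwicz-Uzawa): Some $\tilde t\in K$ satisfies $\langle\nabla g_j,\tilde t\rangle<0$ for all $j\in\tilde I$.

**Assumption 1-3** (generalized Kuhn-Tucker): $K\subset STC$.

Kojima requires $K=STC$, but the inclusion is enough. We take as his main theorem the multiplier rule under these assumptions, [K, Theorem 4-3]. It is Theorem 3-1 below.

## 2. A Sum of Exponentials

In this section we obtain multipliers and a direction from one minimizing sequence.

**Lemma 2-1:** For any $c_1,\dots,c_m\in R^n$ there are numbers $w_1,\dots,w_m\geqq0$ and a vector $d\in R^n$ such that $\sum_k w_kc_k=0$ and
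$$\langle c_k,d\rangle=0\ \text{ if }w_k>0,\qquad \langle c_k,d\rangle>0\ \text{ if }w_k=0.$$

*Proof.* Let $\Phi(t)=\sum_k e^{-\langle c_k,t\rangle}$, and choose $t^\nu\in R^n$ with $\Phi(t^\nu)\to\inf\Phi$. The terms of $\Phi(t^\nu)$ are positive and bounded. After passing to a subsequence, we therefore have
$$e^{-\langle c_k,t^\nu\rangle}\longrightarrow w_k\geqq0\qquad(k=1,\dots,m).$$
For every $s\in R^n$,
$$\sum_k w_ke^{-\langle c_k,s\rangle}=\lim_\nu\Phi(t^\nu+s)\geqq\inf\Phi=\sum_k w_k.\tag{2}$$
The left side is thus least at $s=0$, and its gradient vanishes there. This says $\sum_k w_kc_k=0$.

Let $P$ be the orthogonal projection onto the span $V$ of the $c_k$ with $w_k>0$. For these $k$ we have $\langle c_k,t^\nu\rangle\to-\log w_k$, so $\langle c,t^\nu\rangle$ converges for every $c\in V$. Hence
$$\langle c_k,\,t^\nu-Pt^\nu\rangle=\langle c_k,t^\nu\rangle-\langle Pc_k,t^\nu\rangle\tag{3}$$
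equals $0$ if $w_k>0$, and tends to $+\infty$ if $w_k=0$. Take $d=t^\nu-Pt^\nu$ with $\nu$ large. Q.E.D.

The statement of Lemma 2-1 is due to TUCKER (1956), and the ingredients of the proof also have precedents. BORWEIN and LEWIS (2000, Section 2.2), following Hiriart-Urruty, use approximate critical points of $\log\Phi$ to prove Gordan's theorem, a weaker statement that does not supply the complementary direction $d$.

The closest work concerns boosting, where $\Phi$ is the exponential loss. COLLINS, SCHAPIRE and SINGER (2002) obtain limiting weights with $\sum_k w_kc_k=0$. MUKHERJEE, RUDIN and SCHAPIRE (2011, Lemmas 19 and 20) separate the vanishing terms of a minimizing sequence from the others and extract a direction like $d$. The second paragraph of our proof is a compressed form of their idea. TELGARSKY (2011) relates this decomposition to theorems of the alternative. What is offered here is the reduction of the argument to (2) and (3), and its use as a proof of the multiplier rule.

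## 3. Problems with Differentiable Functions

In this section we show that the numbers $w_k$ are the required multipliers. Only the one direction $d$ has to be tested.

**Theorem 3-1:** Let $\hat x$ be a *w*-solution of Problem 1-1 at which $f$ and $g$ are differentiable, and let Assumption 1-1, 1-2 or 1-3 hold. Then there are a semipositive $\hat u\in R^p$ and a nonnegative $\hat v\in R^q$ such that
$$\sum_{i=1}^p\hat u_i\nabla f_i=\sum_{j=1}^q\hat v_j\nabla g_j,\qquad\sum_{j=1}^q\hat v_jg_j(\hat x)=0.\tag{4}$$

*Proof.* Apply Lemma 2-1 to the vectors $\nabla f_i$ $(i=1,\dots,p)$ and $-\nabla g_j$ $(j\in I)$. Call their weights $\hat u_i$ and $\hat v_j$, and put $\hat v_j=0$ for $j\notin I$. Then (4) holds and $d\in K$. Suppose that $\hat u=0$, so that $\langle\nabla f_i,d\rangle>0$ for every $i$.

We claim that $d\in STC$. Under Assumption 1-3 this is immediate. Under Assumption 1-1 take $x^\nu=e(1/\nu)$ and $\lambda^\nu=\nu/\lambda$. Under Assumption 1-2, equation (4) gives $\sum_{j\in I}\hat v_j\langle\nabla g_j,\tilde t\rangle=0$, and no term of this sum is positive. For $j\in\tilde I$ this forces $\hat v_j=0$, and hence $\langle\nabla g_j,d\rangle<0$. So $g_j(\hat x+d/\nu)\leqq0$ for large $\nu$ when $j\in\tilde I$. The same holds for $j\in I\setminus\tilde I$ by (1), and for $j\notin I$ by continuity. Take $x^\nu=\hat x+d/\nu$ and $\lambda^\nu=\nu$.

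In each case we have $x^\nu\in X$ and $\lambda^\nu>0$ with $x^\nu\to\hat x$ and $\lambda^\nu(x^\nu-\hat x)\to d$. By differentiability,
$$\lambda^\nu\bigl(f_i(x^\nu)-f_i(\hat x)\bigr)\longrightarrow\langle\nabla f_i,d\rangle>0\qquad(i=1,\dots,p).$$
Thus $f(x^\nu)>f(\hat x)$ for large $\nu$, which is impossible at a *w*-solution. Q.E.D.

The last paragraph is the usual linearization, [K, Theorem 3-1]. The saving lies in what precedes it. Kojima uses the separation theorem to find $\hat u$ and the Minkowski-Farkas lemma to find $\hat v$. He treats Assumption 1-2 by a perturbation together with the closedness of $STC$. Here $\hat u$ and $\hat v$ arise together, and complementarity makes the perturbation unnecessary.

For $p=1$ and linear data, Theorem 3-1 is the Farkas lemma. A proof that quotes Farkas or Motzkin therefore quotes the main difficulty, and a fair comparison must count the proof of the quoted result. The short proofs known to us take one of three routes:

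- They prove that a finitely generated cone is closed, using representations of minimal support, and then take a nearest point (KAGER 2022).
- They eliminate variables by induction or within a minimal infeasible system (TUCKER 1956; BARTL 2012; CONFORTI, DI SUMMA and ZAMBELLI 2007).
- They first prove Gordan's theorem, and then apply it after eliminating the support of a maximal nonnegative relation (VON STENGEL 2022).

The present proof needs no preliminary alternative, no induction and no extremal choice of a support or subsystem. It uses one convergent subsequence, one vanishing gradient and one linear projection, and several objectives cost no more than one. It is in this sense that we regard it as simpler. The algebraic proofs keep the separate merit of working over any ordered field. The short direct proofs of MAY (2020) and of HAESER and DOS SANTOS (2024) assume continuous differentiability together with linear independence or Robinson's condition, so they do not cover Theorem 3-1.

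The pair $(\hat u,\hat v)$ was constructed without reference to a constraint qualification. It therefore also gives [K, Theorem 4-1] and [K, Corollary 4-1].

**Corollary 3-1:** Let $f$ and $g$ be differentiable at $\hat x\in X$, and let $(\hat u,\hat v)$ be the solution of (4) constructed above.

(i) If $\hat x$ is a *w*-solution, then $(\hat u,\hat v)\ne0$.

(ii) Let $\hat x$ be a *P*-solution and let $D\subset\{1,\dots,p\}$ be nonempty. If the constraints $g(x)\leqq0$, $f_i(\hat x)-f_i(x)\leqq0$ $(i\notin D)$ satisfy one of the three assumptions at $\hat x$, then $\hat u_i>0$ for some $i\in D$.

*Proof.* (i) Otherwise $\langle\nabla f_i,d\rangle>0$ for all $i$ and $\langle\nabla g_j,d\rangle<0$ for all $j\in I$. For small $\tau>0$ the point $\hat x+\tau d$ then lies in $X$ and improves every objective.

(ii) The point $\hat x$ is a *w*-solution for the objectives $f_i$ $(i\in D)$ under the enlarged constraints. For this problem Lemma 2-1 is applied to the same vectors as before. Hence the proof of Theorem 3-1 applies with the same weights. Q.E.D.

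## 4. Saddle Points and Duality for Concave Problems

In this section, which is not needed for Theorem 3-1, the argument of (2) is applied to Kojima's concave problems. Throughout, $M\subset R^n$ is convex, $\hat x\in M$, the $f_i$ are concave on $M$ and the $g_j$ are convex on $M$. The statement of the following lemma is due to FAN, GLICKSBERG and HOFFMAN (1957), and the deductions from it are standard.

**Lemma 4-1:** Let $h=(h_1,\dots,h_m)$ have concave components on $M$, and suppose that no $x\in M$ has $h(x)>0$. Then some semipositive $w$ satisfies $\langle w,h(x)\rangle\leqq0$ for all $x\in M$.

*Proof.* Let $C$ be the set of nonempty finite sums $y=\sum_l\tau_lh(x^l)$ with $\tau_l>0$ and $x^l\in M$. With $\sigma=\sum_l\tau_l$, concavity gives $y\leqq\sigma h(\sum_l\tau_lx^l/\sigma)$, so some component of $y$ is nonpositive. Hence $\sum_ke^{-y_k}\geqq1$ on $C$.

Choose a minimizing sequence $y^\nu\in C$ for this sum along which each $e^{-y_k^\nu}$ has a limit $w_k\geqq0$. Then $\sum_kw_k\geqq1$. For $x\in M$ and $\tau>0$ we have $y^\nu+\tau h(x)\in C$, and so, as in (2),
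$$\sum_kw_ke^{-\tau h_k(x)}\geqq\sum_kw_k.$$
The right derivative at $\tau=0$ gives $\langle w,h(x)\rangle\leqq0$. Q.E.D.

**Theorem 4-1** ([K, Theorem 6-3]): Suppose that $g(\tilde x)<0$ for some $\tilde x\in M$, and put $L(u,v,x)=\langle u,f(x)\rangle-\langle v,g(x)\rangle$. Then $\hat x$ is a *w*-solution on $\{x\in M;\ g(x)\leqq0\}$ if and only if there are a semipositive $\hat u$ and a nonnegative $\hat v$ with
$$L(\hat u,\hat v,x)\leqq L(\hat u,\hat v,\hat x)\leqq L(\hat u,v,\hat x)\qquad(x\in M,\ v\geqq0).\tag{5}$$

*Proof.* At a *w*-solution, Lemma 4-1 applies to $h=(f-f(\hat x),-g)$. It gives a semipositive $(\hat u,\hat v)$ with $\langle\hat u,f(x)-f(\hat x)\rangle\leqq\langle\hat v,g(x)\rangle$ on $M$. Taking $x=\tilde x$ shows that $\hat u\ne0$. Taking $x=\hat x$ and using $g(\hat x)\leqq0$ shows that $\langle\hat v,g(\hat x)\rangle=0$, and (5) follows.

Conversely, the second inequality of (5) forces $g(\hat x)\leqq0$ and $\langle\hat v,g(\hat x)\rangle=0$. The first then gives $\langle\hat u,f(x)\rangle\leqq\langle\hat u,f(\hat x)\rangle$ for every feasible $x$, which excludes $f(x)>f(\hat x)$. Q.E.D.

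For the duality between objectives and constraints, put
$$G(u,v,x)=\langle u,f(x)-f(\hat x)\rangle-\langle v,g(x)-g(\hat x)\rangle.$$

**Theorem 4-2** ([K, Theorems 7-3 and 7-4]): Suppose that $g(x')<g(\hat x)$ and $f(x'')>f(\hat x)$ for some $x',x''\in M$. Then the following are equivalent:

(i) No $x\in M$ has $f(x)>f(\hat x)$ and $g(x)\leqq g(\hat x)$.

(ii) No $x\in M$ has $g(x)<g(\hat x)$ and $f(x)\geqq f(\hat x)$.

(iii) There are semipositive $\hat u$ and $\hat v$ with $G(\hat u,\hat v,x)\leqq0$ for all $x\in M$.

If moreover $M=R^n$ and $f,g$ are differentiable, these are also equivalent to:

(iv) There are semipositive $\hat u$ and $\hat v$ such that $(\hat u,\hat v,\hat x)$ minimizes $G$ on
$$T=\{(u,v,x);\ u\geqq0,\ v\geqq0,\ \nabla_xG(u,v,x)=0\}.$$

*Proof.* Under (i) or (ii), Lemma 4-1 applies to $h=(f-f(\hat x),\,g(\hat x)-g)$. It gives a semipositive $(\hat u,\hat v)$ with $G(\hat u,\hat v,\cdot)\leqq0$ on $M$. Evaluation at $x'$ shows $\hat u\ne0$, and evaluation at $x''$ shows $\hat v\ne0$. This is (iii). Conversely, under (iii), a point $x$ violating (i) or (ii) would make $G(\hat u,\hat v,x)$ positive.

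In the differentiable case let $u,v\geqq0$. By concavity, $(u,v,x)\in T$ exactly when $x$ maximizes $G(u,v,\cdot)$. Since $G(u,v,\hat x)=0$, we have $G\geqq0$ on $T$. So $(\hat u,\hat v,\hat x)$ minimizes $G$ on $T$ exactly when it belongs to $T$, that is, when $G(\hat u,\hat v,\cdot)\leqq0$. Q.E.D.
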